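\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assp}[thm]{Assumption}
\newtheorem{example}[thm]{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\EVI}{\mathrm{EVI}}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dive}{div}

\begin{document}
\title[Regularity for a class of action functionals]{Regularity of minimizers of action functionals\\ depending on convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study local minimizers of $\int|\nabla u|^2+|\partial f|^2(u)$ on open subsets of $\RR^n$, where $f$ is proper, lower semicontinuous and $\lambda$--convex, with no growth assumption. If the target is a Hadamard space, we prove interior H\"older estimates with an exponent $\alpha_n>1/2$ depending only on $n$, and we show that no exponent larger than $1/2$ works for all $n$. If the target is $\RR^m$, every exponent smaller than $1$ is allowed, but Lipschitz continuity can fail. The main tool is a local $\BV$ estimate for $|\partial f|^2(u)$, valid in every complete metric space on which $f$ generates an $\EVI_\lambda$ gradient flow.
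\end{abstract}
\maketitle

\section*{Introduction}
This paper deals with the regularity of local minimizers of functionals of the form
$$
\Theta^f(u,\Omega)\defeq\int_\Omega|\nabla u|^2+|\partial f|^2(u)\,dx .
$$
Here $\Omega\subseteq\RR^n$ is open, $u$ takes values in a metric space $(\XX,\dist)$, and $|\partial f|$ is the descending slope of a proper, lower semicontinuous and $\lambda$--convex function $f:\XX\to\RR\cup\{+\infty\}$.

For $n=1$ this is the action of Monge--Amp\`ere gravitation \cite{ABB2} and of the dynamical Schr\"odinger problem \cite{MoTV}. Under a bound on the slopes at the endpoints, it is stable with respect to Mosco convergence of $f$. This was proved in \cite{ABB} for Hilbert spaces and by Ambrosio and Brena \cite{AB} for Hadamard spaces, i.e.\ complete $\CAT(0)$ spaces. Mosco convergence controls neither the size nor the oscillation of the slope, so the regularity estimates that fit this theory are those which depend on $f$ only through $\lambda$. Already for $n=1$, it is observed in \cite{ABB} that minimizers are Lipschitz if the slope is bounded on bounded sets, and that this hypothesis is too strong for some applications in infinite dimension.

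For $n\ge2$ the class contains harmonic maps into Hadamard spaces ($f=0$, \cite{KS}), the one-phase and two-phase Bernoulli problems ($\XX=\RR$ and $f$ the maximum of two linear functions, \cite{AC,ACF}) and the vectorial Bernoulli problem ($f$ the norm of $\RR^m$, see \cite{MaTV,TV,DHN}). In these cases minimizers are locally Lipschitz. For bounded potentials, comparison with harmonic maps gives log-Lipschitz continuity; see \cite{ASTU} for scalar problems and \cite{HW} for a related criterion with $\CAT(0)$ targets. For general nonnegative potentials even continuity fails: if $n\ge3$, the map $x/|x|$ is a minimizer for the potential which is $0$ on the unit sphere and $+\infty$ elsewhere \cite{Lin}. The potential $|\partial f|^2$ is in general neither convex nor continuous, and it can be $+\infty$ on a dense subset of the domain of $f$.

We show that the $\lambda$--convexity of $f$ is nevertheless enough. By Theorem \ref{main}, there are $\alpha=\alpha_n>1/2$ and $C$, depending only on $n$, such that every local minimizer in $B_R$ with values in a Hadamard space satisfies, if $\lambda^-R\le1$,
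\begin{equation}\label{holder}
\dist(u(x),u(y))\le C\Big(\frac{|x-y|}{R}\Big)^{\alpha}\big(R^{2-n}\Theta^f(u,B_R)\big)^{1/2}\quad\text{for every }x,y\in B_{R/2}.
\end{equation}
The threshold $1/2$ is sharp as $n\to\infty$. For every $\alpha\in(1/2,1)$ and every large $n$, Example \ref{ex1} gives a convex function on an infinite dimensional Hilbert space and a local minimizer with $|u(x)|=c|x|^\alpha$. This cannot happen in $\RR^m$: there \eqref{holder} holds for every $\alpha<1$, with $C$ depending only on $n,m,\alpha$ (Theorem \ref{main2}). The value $\alpha=1$ fails for $n\ge2$ and $m=3$ (Example \ref{ex2}). We do not determine the best $\alpha_n$ for a fixed $n\ge2$.

Both theorems rest on Theorem \ref{bv}, which for $\lambda\ge0$ is the inequality between measures
\begin{equation}\label{intro}
\big|D\big(|\partial f|^2\circ u\big)\big|\le\Delta(f\circ u).
\end{equation}
It holds in every complete metric space on which $f$ generates an $\EVI_\lambda$ gradient flow. In this generality, which includes the Wasserstein setting, it implies that for $n=1$ minimizers are locally Lipschitz with no bound on the slope. In Hadamard spaces it also gives local finiteness of the perimeter in the Bernoulli problem with an arbitrary closed convex zero set.

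Let us describe the proofs. In Section \ref{sect2} we prove \eqref{intro}. If $f$ is smooth and convex on $\RR^m$, and $\xi=\nabla f(u)$, $H=D^2f(u)$, then $\Delta u=H\xi$ and \eqref{intro} is the Cauchy--Schwarz inequality for $H$. For $n=1$ this is the monotonicity of $|\dot u\pm\xi|^2$, familiar from entropic interpolations \cite{Con,GLR}. In a metric space we let $u(x)$ follow the gradient flow for a time depending on $x$. This variation comes from \cite{BM,MoTV}, and it was used in \cite{LMTV} to prove that $f\circ u$ is subharmonic for harmonic maps $u$. What we add is to use the contractivity of the flow in all the directions $\partial_iu-\sigma\xi$, $\sigma\in\RR$. This produces the left hand side of \eqref{intro}.

In Section \ref{sect3} we compare $u$ with its harmonic replacement, regularized by the flow as the recovery sequences of \cite{AB} are. Together with \eqref{intro}, this shows that the action decays as the energy of a harmonic map does, up to an error controlled by $\Delta(f\circ u)$. When the action on $B_r$ is divided by $r^{n-1}$, which corresponds to the exponent $1/2$, these errors form a telescopic sum. In Section \ref{sect4} we show that each substantial growth of the mean action requires a new direction in the target, and in $\RR^m$ there is room only for a bounded number of them. The examples are in Section \ref{sect5}.

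\section{Preliminaries}
Throughout, $(\XX,\dist)$ is complete and $f:\XX\to\RR\cup\{+\infty\}$ is proper and lower semicontinuous. We write $D(f)\defeq\{f<+\infty\}$ and, for $p\in D(f)$,
$$
|\partial f|(p)\defeq\limsup_{q\to p}\frac{(f(p)-f(q))^+}{\dist(p,q)} .
$$
The slope is $0$ at isolated points of $D(f)$ and $+\infty$ outside $D(f)$. Given $\lambda\in\RR$, we set $\Lambda\defeq\lambda^-$.

\begin{assp}\label{ass}
For every $p\in\XX$ there is a continuous curve $[0,+\infty)\ni t\mapsto G_tp$ with $G_0p=p$, locally absolutely continuous and with values in $D(f)$ for $t>0$, such that for every $q\in D(f)$
\begin{equation}\label{evi}
\frac12\frac{d}{dt}\dist^2(G_tp,q)+\frac\lambda2\dist^2(G_tp,q)\le f(q)-f(G_tp)\quad\text{for a.e.\ }t>0.
\end{equation}
\end{assp}

Maps with finite action take values in $D(f)$ almost everywhere, so we can always replace $\XX$ with $\overline{D(f)}$. After this replacement, Assumption \ref{ass} holds if $f$ is $\lambda$--convex along the geodesics of a Hadamard space, or along the generalized geodesics of the Wasserstein space over a separable Hilbert space \cite[Theorems 4.0.4 and 11.2.1]{AGS}.

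\begin{prop}\label{flow}
Under Assumption \ref{ass}, the following hold for $p,q\in\XX$.
\begin{enumerate}[label=\roman*)]
\item $G$ is a semigroup and $\dist(G_tp,G_tq)\le e^{\Lambda t}\dist(p,q)$.
\item The slope is lower semicontinuous and, if $|\partial f|(p)<+\infty$,
\begin{equation}\label{global}
f(p)-f(q)\le|\partial f|(p)\,\dist(p,q)+\frac\Lambda2\dist^2(p,q).
\end{equation}
\item If $|\partial f|(p)<+\infty$, then $t\mapsto e^{-\Lambda t}|\partial f|(G_tp)$ is nonincreasing and right continuous on $[0,+\infty)$, and
$$
\dist(G_tp,p)\le te^{\Lambda t}|\partial f|(p),\qquad f(p)-f(G_tp)=\int_0^t|\partial f|^2(G_sp)\,ds.
$$
\item If $t>0$ and $\Lambda t\le1$, then $|\partial f|(G_tp)\le6\big(|\partial f|(q)+\dist(p,q)/t\big)$.
\end{enumerate}
\end{prop}
Items $i)$--$iii)$ are contained in \cite[Theorem 3.5 and Proposition 3.6]{MS}. Item $iv)$ follows from the inequality $|\partial f|(G_tp)\int_0^te^{-\Lambda s}ds\le\dist(G_tp,p)$, see \cite[(3.13)]{MS}, because $\dist(G_tp,p)\le(1+e^{\Lambda t})\dist(p,q)+\dist(G_tq,q)$.

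We denote by $W^{1,2}_\loc(\Omega,\XX)$ the set of Borel, essentially separably valued maps $u$ such that $\dist(u,p)\in L^2_\loc(\Omega)$ for $p\in\XX$ and the quotients $\dist(u(\,\cdot+s\mathbf e_i),u)/|s|$, $i=1,\dots,n$, are bounded in $L^2_\loc(\Omega)$ as $s\to0$. These quotients then converge in $L^2_\loc(\Omega)$ to $|\partial_iu|$, the metric speed of $u$ on the lines parallel to $\mathbf e_i$; see \cite[Chapter 1]{KS} and \cite{GT}. We set $|\nabla u|^2\defeq\sum_i|\partial_iu|^2$. For Hadamard targets this is the Korevaar--Schoen energy density, up to normalization \cite[Theorem 2.3.2]{KS}. We also write
$$
g_u\defeq|\partial f|\circ u,\qquad e_u\defeq|\nabla u|^2+g_u^2,\qquad E(u,U)\defeq\int_U|\nabla u|^2,\qquad P(u,U)\defeq\int_Ug_u^2 ,
$$
and $\Theta\defeq\Theta^f=E+P$.

\begin{defn}
A map $u\in W^{1,2}_\loc(\Omega,\XX)$ is admissible if $g_u\in L^2_\loc(\Omega)$. It is a local minimizer if, in addition, $\Theta(u,U)\le\Theta(v,U)$ for every open $U\Subset\Omega$ and every $v\in W^{1,2}_\loc(\Omega,\XX)$ equal to $u$ outside a compact subset of $U$.
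\end{defn}
If $u$ is a local minimizer for $f$, then $u(x_0+r\,\cdot\,)$ is a local minimizer for $rf$, and $\Lambda$ becomes $r\Lambda$. We refer to this as scaling.

\begin{lem}\label{calculus}
Let Assumption \ref{ass} hold and let $u$ be admissible. Then $f\circ u\in W^{1,1}_\loc(\Omega)$ and $|\nabla(f\circ u)|\le g_u|\nabla u|$. If $\tau\in C^\infty(\Omega)$ is nonnegative, then $w(x)\defeq G_{\tau(x)}u(x)$ is admissible and
$$
g_w\le e^{\Lambda\tau}g_u,\qquad|\partial_iw|\le e^{\Lambda\tau}\big(|\partial_iu|+|\partial_i\tau|\,g_u\big).
$$
\end{lem}
\begin{proof}
By \eqref{global}, at points where $g_u$ is finite,
$$
|f(u(x))-f(u(y))|\le\max\{g_u(x),g_u(y)\}\,\dist(u(x),u(y))+\frac\Lambda2\dist^2(u(x),u(y)).
$$
Fixing $y$, we see that $f\circ u\in L^1_\loc$. Taking $y=x+s\mathbf e_i$, we see that the difference quotients of $f\circ u$ are dominated by functions converging in $L^1_\loc$ to $g_u|\partial_iu|$. This proves the first claim. The second follows from items $i)$ and $iii)$ of Proposition \ref{flow}, which give the bound on $g_w$ and
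\[
\dist(w(x),w(y))\le e^{\Lambda\max\{\tau(x),\tau(y)\}}\big(\dist(u(x),u(y))+|\tau(x)-\tau(y)|\,g_u(x)\big).\qedhere
\]
\end{proof}

\section{Gradient flows case}\label{sect2}
In this section Assumption \ref{ass} is in force, and there is no condition on the curvature of $\XX$. For $u$ admissible and $\sigma\in\RR$ we set
$$
Q^i_u(\sigma)\defeq|\partial_iu|^2-2\sigma\,\partial_i(f\circ u)+\sigma^2g_u^2 .
$$
In the smooth Hilbertian case this is $|\partial_iu-\sigma\nabla f(u)|^2$.

\begin{prop}\label{key}
Let $u,\tau,w$ be as in Lemma \ref{calculus}. Then, at almost every point,
\begin{equation}\label{keyineq}
Q^i_w(\sigma-\partial_i\tau)\le e^{2\Lambda\tau}Q^i_u(\sigma)\quad\text{for every }\sigma\in\RR\text{ and }i=1,\dots,n.
\end{equation}
\end{prop}
\begin{proof}
\textsc{Step 1: two consequences of \eqref{evi}}. Let $p$ have finite slope, $q\in D(f)$ and $\delta\ge0$. For $t\in[0,\delta]$, item $iii)$ of Proposition \ref{flow} gives
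$$
f(G_tp)\ge f(p)-te^{2\Lambda\delta}|\partial f|^2(p),\qquad f(G_tp)\ge f(G_\delta p)+(\delta-t)e^{-2\Lambda\delta}|\partial f|^2(G_\delta p).
$$
We insert each of these bounds in \eqref{evi} and integrate on $[0,\delta]$, obtaining
\begin{align}
\dist^2(G_\delta p,q)&\le\dist^2(p,q)+2\delta\big(f(q)-f(p)\big)+\delta^2e^{2\Lambda\delta}|\partial f|^2(p)+\mathcal R,\label{first}\\
\dist^2(G_\delta p,q)&\le\dist^2(p,q)+2\delta\big(f(q)-f(G_\delta p)\big)-\delta^2e^{-2\Lambda\delta}|\partial f|^2(G_\delta p)+\mathcal R,\label{second}
\end{align}
where $\mathcal R\defeq\Lambda\delta\big(\dist(p,q)+\delta e^{\Lambda\delta}|\partial f|(p)\big)^2$.

\textsc{Step 2: conclusion}. Almost everywhere on $\{\tau=0\}$ we have $\nabla\tau=0$, $g_w=g_u$, $\nabla(f\circ w)=\nabla(f\circ u)$ and $|\partial_iw|\le|\partial_iu|$, so \eqref{keyineq} holds there.

Fix $i$. There is a sequence $s_j\searrow0$ such that, along $s=\pm s_j$, the difference quotients of $u$, $w$, $f\circ u$, $f\circ w$ and the translates of $g_u$, $g_w$ in the direction $\mathbf e_i$ converge almost everywhere. Fix a point $x$ where all of them converge to their natural finite limits and $\tau(x)>0$. Given $\sigma$, take $s=\pm s_j$ with $s\sigma\ge0$, and set $y\defeq x+s\mathbf e_i$ and $p_s\defeq G_{s\sigma}u(y)$. Inequality \eqref{first} with $p=u(y)$, $q=u(x)$ and $\delta=s\sigma$ gives
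\begin{equation}\label{tmp1}
\dist^2(p_s,u(x))\le s^2Q^i_u(\sigma)+o(s^2).
\end{equation}
For $j$ large we have $w(x)=G_{t_1}u(x)$ and $w(y)=G_{t_2}p_s$, with $t_1\defeq\tau(x)$ and $t_2\defeq\tau(y)-s\sigma>0$. We let both $u(x)$ and $p_s$ flow for the time $\min\{t_1,t_2\}$, using contractivity. Then we apply \eqref{second}, with $\delta=|t_2-t_1|=O(s)$, to the point which still has to move. Since $\mathcal R=O(|s|^3)$, in both cases we find
\begin{multline*}
\dist^2(w(y),w(x))+2(t_2-t_1)\big(f(w(y))-f(w(x))\big)+(t_2-t_1)^2g_w^2(x)\\
\le e^{2\Lambda\tau(x)}\dist^2(p_s,u(x))+o(s^2).
\end{multline*}
As $t_2-t_1=s(\partial_i\tau(x)-\sigma)+o(s)$, it remains to use \eqref{tmp1}, divide by $s^2$ and let $j\to\infty$.
\end{proof}

\begin{thm}\label{bv}
Let Assumption \ref{ass} hold and let $u$ be a local minimizer in $\Omega$. Then the distribution
$$
\mu\defeq\Delta(f\circ u)+2\Lambda e_u
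$$
is a nonnegative Radon measure, $g_u^2\in\BV_\loc(\Omega)$ and $|Dg_u^2|\le\mu$.
\end{thm}
\begin{proof}
Take a nonnegative $\eta\in C_c^\infty(\Omega)$ and $\sigma\in C^\infty(\Omega,\RR^n)$ with $|\sigma|\le1$. For $t>0$ let $\tau\defeq t\eta$ and $w\defeq G_\tau u$. We use \eqref{keyineq} with $\sigma_i(x)$, sum over $i$, and add the inequality $(1-|\sigma|^2)g_w^2\le e^{2\Lambda\tau}(1-|\sigma|^2)g_u^2$. Dropping $|\nabla\tau|^2g_w^2$, we get
$$
e_w+2(\nabla\tau-\sigma)\cdot\nabla(f\circ w)-2g_w^2\,\sigma\cdot\nabla\tau\le e^{2\Lambda\tau}\big(e_u-2\sigma\cdot\nabla(f\circ u)\big).
$$
Since $2|\nabla(f\circ u)|\le e_u$, it follows that
$$
\tfrac12(e_w-e_u)+\nabla\tau\cdot\nabla(f\circ w)-\sigma\cdot\nabla(f\circ w-f\circ u)-g_w^2\,\sigma\cdot\nabla\tau\le(e^{2\Lambda\tau}-1)e_u .
$$
All terms vanish outside the support of $\eta$, and $\int(e_w-e_u)\ge0$ by minimality. Integrating by parts and dividing by $t$,
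$$
-\int(f\circ w)\Delta\eta+\int\frac{f\circ w-f\circ u}{t}\dive\sigma-\int g_w^2\,\sigma\cdot\nabla\eta\le\int\frac{e^{2\Lambda t\eta}-1}{t}\,e_u .
$$
By item $iii)$ of Proposition \ref{flow} and dominated convergence, $(f\circ w-f\circ u)/t\to-\eta g_u^2$ and $g_w^2\to g_u^2$ in $L^1_\loc$ as $t\searrow0$. Therefore
$$
-\int g_u^2\dive(\eta\sigma)\le\langle\mu,\eta\rangle .
$$
The choice $\sigma=0$ shows that $\mu\ge0$. If $\sigma$ has compact support in an open set $U$, we choose $\eta\in C_c^\infty(U,[0,1])$ equal to $1$ on that support. Taking the supremum in $\sigma$ we obtain $|Dg_u^2|(U)\le\mu(U)$.
\end{proof}

\begin{cor}
Let Assumption \ref{ass} hold, let $n=1$ and let $u$ be a local minimizer in $(0,1)$. Then $u$ is locally Lipschitz, and $|\dot u|^2$ and $g_u^2$ belong to $\BV_\loc(0,1)$.
\end{cor}
\begin{proof}
For $\phi\in C_c^\infty(0,1)$ and $\epsilon$ small, the action of $u\circ(\mathrm{id}+\epsilon\phi)^{-1}$ is the integral of $(1+\epsilon\phi')^{-1}|\dot u|^2+(1+\epsilon\phi')g_u^2$. Differentiating at $\epsilon=0$ shows that $|\dot u|^2-g_u^2$ is constant. By Theorem \ref{bv}, $g_u^2\in\BV_\loc(0,1)\subseteq L^\infty_\loc(0,1)$.
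\end{proof}

\begin{cor}
Let $Z$ be a nonempty closed convex subset of a Hadamard space, and let $u$ be a local minimizer of $\int|\nabla u|^2+|\{u\notin Z\}|$. Then $\{u\notin Z\}$ has locally finite perimeter, and its perimeter measure is bounded by $\Delta\dist(u,Z)$.
\end{cor}
\begin{proof}
The function $f\defeq\dist(\,\cdot\,,Z)$ is convex, with slope $0$ on $Z$ and $1$ elsewhere, so Theorem \ref{bv} applies.
\end{proof}
For $Z=\{0\}\subseteq\RR^m$ the finiteness of the perimeter is known, see \cite{AC,MaTV}.

\section{CAT$(0)$ setting}\label{sect3}
From now on $\XX$ is a Hadamard space and $f$ is $\lambda$--convex. The set $\overline{D(f)}$ is closed and convex, hence again a Hadamard space, so we can suppose that Assumption \ref{ass} holds.

\begin{prop}\label{harm}
Let $u\in W^{1,2}_\loc(\Omega,\XX)$ and $B_r\Subset\Omega$. Among the maps in $W^{1,2}_\loc(\Omega,\XX)$ equal to $u$ outside $B_r$ there is one, $h$, which minimizes $E(\,\cdot\,,B_r)$. It satisfies
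\begin{gather}
|\nabla h|^2\le C(n)\,r^{-n}E(h,B_r)\quad\text{a.e.\ in }B_{r/2},\label{lip}\\
\int_{B_r}\big(|\nabla u|-|\nabla h|\big)^2\le2\big(E(u,B_r)-E(h,B_r)\big).\label{gap}
\end{gather}
\end{prop}
\begin{proof}
Existence and \eqref{lip} are \cite[Theorems 1.12.3, 2.2 and 2.4.6]{KS}. Let $v(x)$ be the midpoint of $u(x)$ and $h(x)$. By convexity of the distance, $|\nabla v|\le\frac12(|\nabla u|+|\nabla h|)$, so that
$$
|\nabla v|^2\le\tfrac12|\nabla u|^2+\tfrac12|\nabla h|^2-\tfrac14\big(|\nabla u|-|\nabla h|\big)^2 .
$$
Since $E(h,B_r)\le E(v,B_r)$, \eqref{gap} follows.
\end{proof}

In the next statement it is essential that $A$ does not depend on $\theta$. The measure $\mu$ is always the one of Theorem \ref{bv}.

\begin{prop}\label{decay}
There is $A=A(n)\ge1$ with the following property. For every $\theta\in(0,1/4]$ there are $K,C,\Lambda_0>0$, depending only on $n$ and $\theta$, such that, if $u$ is a local minimizer with finite action in $B_r$ and $\Lambda r\le\Lambda_0$, then
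$$
F(\rho)\defeq\rho^{-n}\big(\Theta(u,B_\rho)+KP(u,B_\rho)\big)
$$
satisfies
\begin{equation}\label{step}
F(\theta r)\le AF(r)+Cr^{1-n}\mu(B_{r/4}).
\end{equation}
\end{prop}
\begin{proof}
By scaling, $r=1$. In this proof $C_n$ denotes a constant depending only on $n$.

\textsc{Step 1: comparison}. Let $h$ be given by Proposition \ref{harm} in $B_{1/2}$. Take $\chi\in C_c^\infty(B_1,[0,1])$ with $\chi=1$ on $B_{3/4}$ and $|\nabla\chi|\le8$. Let $T\ge1$, to be chosen later, assume $\Lambda\le\Lambda_0\defeq T^{-2}$, and set $w\defeq G_{T\chi}h$. Then $w=G_Th$ in $B_{3/4}$ and $w=G_{T\chi}u$ outside $B_{1/2}$. We use items $i)$ and $iv)$ of Proposition \ref{flow} in the first region and Lemma \ref{calculus} in the second, and obtain in $B_1$
$$
|\nabla w|\le e^{1/T}\big(|\nabla h|+8Tg_u\big),\qquad g_w\le6\big(g_u+\dist(h,u)/T\big).
$$
The function $\dist(h,u)$ vanishes outside $B_{1/2}$ and its gradient is bounded by $|\nabla h|+|\nabla u|$. Hence $\int\dist^2(h,u)\le C_nE(u,B_1)$. By minimality and the inequality $(a+b)^2\le(1+T^{-1})a^2+(1+T)b^2$,
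$$
E(u,B_1)\le\Theta(w,B_1)\le E(h,B_1)+\frac{C_n}{T}E(u,B_1)+C_nT^3P(u,B_1).
$$
On the other hand, \eqref{gap} gives
$$
E(u,B_\theta)\le2E(h,B_\theta)+4\big(E(u,B_1)-E(h,B_1)\big).
$$
We use \eqref{lip} and choose $T\defeq\theta^{-n}$. It follows that
\begin{equation}\label{tmp2}
\Theta(u,B_\theta)\le C_n\theta^n\Theta(u,B_1)+C_n\theta^{-3n}P(u,B_1).
\end{equation}

\textsc{Step 2: the potential term}. By the Poincar\'e inequality in $\BV(B_{1/4})$ and Theorem \ref{bv},
$$
P(u,B_\theta)\le(4\theta)^nP(u,B_{1/4})+C_n\mu(B_{1/4}).
$$
We multiply this by $K\defeq\theta^{-4n}$ and add it to \eqref{tmp2}. Dividing by $\theta^n$, we get \eqref{step} with $A=C_n+4^n$.
\end{proof}

To sum the errors in \eqref{step}, fix a smooth radial probability density $\varrho$ with compact support in $\{1/4<|x|<1/2\}$, and set
$$
\varrho_r\defeq r^{-n}\varrho(\,\cdot\,/r),\qquad\bar f(r)\defeq\int(f\circ u)\,\varrho_r .
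$$

\begin{lem}
There are $c,C>0$, depending only on $n$, such that every local minimizer in $B_r$ satisfies
\begin{equation}\label{green}
c\,r^{2-n}\mu(B_{r/4})\le\bar f(r)-\bar f(r/2)+C\Lambda r^{2-n}\Theta(u,B_r).
\end{equation}
\end{lem}
\begin{proof}
The function $t\mapsto\int_{B_t}(\varrho_{1/2}-\varrho)$ is nonnegative, has compact support in $(1/8,1/2)$ and equals $1$ near $t=1/4$. Hence
$$
\eta(x)\defeq\int_{|x|}^{\infty}\frac1{\mathcal H^{n-1}(\partial B_t)}\Big(\int_{B_t}(\varrho_{1/2}-\varrho)\Big)dt
$$
is a nonnegative function in $C_c^\infty(B_{1/2})$, with $\eta\ge c>0$ on $B_{1/4}$ and $\Delta\eta=\varrho-\varrho_{1/2}$. We test $\mu$ with $r^{2-n}\eta(\,\cdot\,/r)$.
\end{proof}

\begin{thm}\label{main}
For every $n$ there are $\alpha=\alpha_n\in(1/2,1)$ and $C=C(n)$ with the following property. Let $\XX$ be a Hadamard space and let $f:\XX\to\RR\cup\{+\infty\}$ be proper, $\lambda$--convex and lower semicontinuous. Let $u$ be a local minimizer of $\Theta^f$ in $B_R\subseteq\RR^n$, with $\lambda^-R\le1$. Then
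\begin{equation}\label{morrey}
\Theta^f(u,B_r)\le C\Big(\frac rR\Big)^{n-2+2\alpha}\Theta^f(u,B_R)\quad\text{for every }r\le R,
\end{equation}
and $u$ has a continuous representative, which satisfies \eqref{holder}.
\end{thm}
\begin{proof}
It is enough to prove \eqref{morrey}. Indeed, we can then use it on the balls contained in $B_R$, and apply Morrey's lemma to the functions $\dist(u,p)$, with $p$ in a countable dense subset of the essential range of $u$. Replacing $R$ by a fixed fraction of it and scaling, we can assume that $R=1$ and that $\Lambda$ is smaller than a given dimensional constant. We can also assume $\Theta(u,B_1)<+\infty$. Constants depend only on $n$.

\textsc{Step 1: summation over the scales}. Fix a power of two $\theta\le1/4$ with $A\theta\le1/2$, and set
$$
r_k\defeq\theta^k,\qquad b_k\defeq r_kF(r_k),\qquad S_N\defeq\sum_{k=0}^Nb_k .
$$
By \eqref{step}, $b_{k+1}\le\frac12b_k+Cr_k^{2-n}\mu(B_{r_k/4})$, and therefore
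$$
S_N\le2b_0+C\sum_{k<N}r_k^{2-n}\mu(B_{r_k/4}).
$$
Notice that
\begin{equation}\label{tmp3}
\rho^{2-n}\Theta(u,B_\rho)\le Cr_kb_k\quad\text{if }r_{k+1}<\rho\le r_k.
\end{equation}
We sum \eqref{green} over all the powers of two in $(r_N,1]$. As $\mu\ge0$, we obtain
\begin{equation}\label{tmp4}
S_N\le2b_0+C\big(\bar f(1)-\bar f(r_N)\big)^++C\Lambda S_N .
\end{equation}

\textsc{Step 2: the total decrease of $\bar f$}. Let
$$
\delta(r,\rho)\defeq\Big(\iint\dist^2(u(x),u(y))\,\varrho_r(x)\varrho_\rho(y)\,dx\,dy\Big)^{1/2}.
$$
By Minkowski's inequality, $\delta$ satisfies the triangle inequality. By the Poincar\'e inequality, $\delta(\rho,\rho/2)^2\le C\rho^{2-n}E(u,B_\rho)$. Hence \eqref{tmp3} gives
$$
\delta(1,r_N)\le C\sum_{k<N}\sqrt{r_kb_k}\le C\sqrt{S_N}.
$$
We now integrate \eqref{global}, with $p=u(x)$ and $q=u(y)$, against $\varrho_1(x)\varrho_{r_N}(y)$. Only the slope at the unit scale appears, and we find
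$$
\bar f(1)-\bar f(r_N)\le C\sqrt{b_0}\,\delta(1,r_N)+\frac\Lambda2\delta(1,r_N)^2\le C\sqrt{b_0S_N}+C\Lambda S_N .
$$
We insert this in \eqref{tmp4}. If $\Lambda$ is small enough, it follows that $S_N\le C_1b_0$ for every $N$, with $C_1=C_1(n)>1$.

\textsc{Step 3: improvement of the exponent}. By scaling, $\sum_{j\ge k}b_j\le C_1b_k$ for every $k$. Thus
$$
\sum_{j\ge k+1}b_j\le(1-C_1^{-1})\sum_{j\ge k}b_j,\qquad\text{so that}\qquad b_k\le C_1(1-C_1^{-1})^kb_0 .
$$
Choose $\alpha\in(1/2,1)$ with $\theta^{2\alpha-1}\ge1-C_1^{-1}$. Then $\Theta(u,B_{r_k})\le r_k^{n-1}b_k\le Cr_k^{n-2+2\alpha}\Theta(u,B_1)$, which implies \eqref{morrey}.
\end{proof}

\section{Finite dimensional case}\label{sect4}

\begin{thm}\label{main2}
Let $f:\RR^m\to\RR\cup\{+\infty\}$ be proper, $\lambda$--convex and lower semicontinuous, and let $u$ be a local minimizer of $\Theta^f$ in $B_R\subseteq\RR^n$, with $\lambda^-R\le1$. Then \eqref{morrey} and \eqref{holder} hold for every $\alpha\in(0,1)$, with a constant depending only on $n$, $m$ and $\alpha$.
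\end{thm}
\begin{proof}
In this proof $c,C>0$ depend only on $n$ and $\alpha$. As before, it suffices to prove \eqref{morrey} when $R=1$, the action is finite, and $\Lambda$ is small in terms of $n$ and $\alpha$. We take $u$ continuous. Fix $\theta\le1/4$ with $A+1\le\theta^{2\alpha-2}$, and set $r_k\defeq\theta^k$ and $F_k\defeq F(r_k)$. We always have $F_{k+1}\le\theta^{-n}F_k$, and Theorem \ref{main} gives
\begin{equation}\label{tmp5}
r_jF_j\le Cr_kF_k\quad\text{for }j\ge k,\qquad|u-u(0)|\le Cr_k\sqrt{F_k}\quad\text{in }B_{r_k/2}.
\end{equation}
We say that $k$ is bad if $F_{k+1}>(A+1)F_k$. In this case $F_k>0$ and, by \eqref{step}, $r_k^{1-n}\mu(B_{r_k/4})\ge cF_k$.

\textsc{Step 1: a bad index selects a direction}. We sum \eqref{green} over the radii $2^{-i}r_k$, $i\ge0$. The error terms are summable by Theorem \ref{main}, and $\liminf_{\rho\to0}\bar f(\rho)\ge f(u(0))$ by lower semicontinuity. Hence, for every $k$,
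$$
f(u(0))+c\,r_k^{2-n}\mu(B_{r_k/4})\le\bar f(r_k)+C\Lambda r_k^2F_k .
$$
In particular $f(u(0))$ is finite, and we can assume $u(0)=0$ and $f(0)=0$.

Let $k$ be bad. As $\Lambda$ is small, $\bar f(r_k)\ge cr_kF_k$. Since $\int g_u^2\varrho_{r_k}\le CF_k$, there is $x\in B_{r_k/2}$ such that $g_u(x)$ is finite and $z_k\defeq u(x)$ satisfies, with a smaller $c$,
$$
f(z_k)\ge c\,r_k\big(F_k+g_u^2(x)\big).
$$
By \eqref{global} and \eqref{tmp5} we also have $f(z_k)\le Cr_k\big(g_u(x)\sqrt{F_k}+F_k\big)$, so that $g_u(x)\le C\sqrt{F_k}$. The function $\tilde f\defeq f+\frac\Lambda2|\cdot|^2$ is convex and has a subgradient $\xi_k$ at $z_k$ with $|\xi_k|\le g_u(x)+\Lambda|z_k|$. Recalling that $\tilde f(0)=0$, we obtain
\begin{equation}\label{tmp6}
|z_k|\le Cr_k\sqrt{F_k},\qquad|\xi_k|\le C\sqrt{F_k},\qquad c\,r_kF_k\le\tilde f(z_k)\le\xi_k\cdot z_k\le Cr_kF_k .
\end{equation}

\textsc{Step 2: the directions are separated}. For $k$ bad, set $\hat z_k\defeq z_k/(r_k\sqrt{F_k})$ and $\hat\xi_k\defeq\xi_k/\sqrt{F_k}$. These vectors are bounded by $C$. If $j>k$ are both bad, then convexity, \eqref{tmp6} and \eqref{tmp5} give
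$$
\xi_j\cdot z_k\le\tilde f(z_k)-\tilde f(z_j)+\xi_j\cdot z_j\le Cr_kF_k,\qquad\text{hence}\qquad\hat\xi_j\cdot(\hat z_j-\hat z_k)\ge c-C\sqrt{F_k/F_j}.
$$
Thus there is $T=T(n,\alpha)\ge1$ such that $|\hat z_j-\hat z_k|\ge c$ whenever $j>k$ are bad and $F_j\ge TF_k$.

\textsc{Step 3: conclusion}. Let $k_1$ be the first bad index and, inductively, let $k_{i+1}$ be the first bad index $j>k_i$ with $F_j\ge TF_{k_i}$. When no such index exists, we give it the value $+\infty$ and stop. The points $\hat z_{k_i}$ are $c$--separated and lie in a ball of radius $C$ of $\RR^m$. Hence at most $N=N(n,m,\alpha)$ of the $k_i$ are finite.

For $k\le k_1$ we have $F_k\le(A+1)^kF_0$. For $k_i<k\le k_{i+1}$, the last bad index $j<k$ satisfies $j\ge k_i$ and $F_j\le TF_{k_i}$, so that $F_k\le\theta^{-n}T(A+1)^{k-k_i}F_{k_i}$. Therefore
$$
F_k\le(\theta^{-n}T)^N(A+1)^kF_0\le(\theta^{-n}T)^Nr_k^{2\alpha-2}F_0\quad\text{for every }k,
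$$
which implies \eqref{morrey}.
\end{proof}

\section{Examples}\label{sect5}
The first example shows that any exponents $\alpha_n$ for which Theorem \ref{main} holds must tend to $1/2$. As for the equator map in \cite{JK}, minimality comes from Hardy's inequality in high dimension. The notation in each example is independent of that of the previous proofs.

\begin{example}\label{ex1}
Let $\alpha\in(1/2,1)$. For every $n$ large enough there are a proper, convex and lower semicontinuous function $f$ on a separable Hilbert space and a local minimizer $u$ of $\Theta^f$ in $\RR^n$ such that, for some $c,c'>0$,
$$
|u(x)|=c|x|^\alpha\qquad\text{and}\qquad|\partial f|(u(x))=c'|x|^{\alpha-1}\quad\text{for every }x\ne0 .
$$
\end{example}
\begin{proof}
Set $\beta\defeq2\alpha-1>0$ and $\mathcal K\defeq\RR\times\RR\times L^2(\RR)$. For $r>0$, let $U_r$ be the isometry which translates the last component by $\log r$ and fixes the others.

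\textsc{Step 1: two self-similar curves}. Take $\omega\in C^\infty(0,+\infty)$ with $\omega(r)=1+r^\beta+r^\alpha$ outside a compact set, $\omega(r)>0$ for $r\ne1$, $\omega(1)=0$ and $a\defeq\omega''(1)>0$. Define $k\in C_c^\infty(\RR)$ by
$$
r^\alpha k(\log r)=1+r^\beta+r^\alpha-\omega(r).
$$
Let $y\in H^9(\RR)$ be the fundamental solution of $(1-\partial^2)^5$, which is even, and let $\chi\defeq(1-\partial^2)^5k$. Then $\langle\chi,y(\,\cdot-s)\rangle=k(s)$. For a number $A>0$, to be chosen, set
$$
z_1\defeq(A,1,y),\quad\xi_1\defeq\Big(\frac\beta{2A},-1-\frac\beta2,\chi\Big),\quad z(r)\defeq r^\alpha U_rz_1,\quad\xi(r)\defeq r^{\alpha-1}U_r\xi_1 .
$$
By construction,
\begin{equation}\label{pairing}
\xi_1\cdot z(r)=1+r^\beta-\omega(r).
\end{equation}
We denote by $\dot z,\ddot z,\dot\xi$ the derivatives at $r=1$. From \eqref{pairing}, $\xi_1\cdot\dot z=\beta$ and $\xi_1\cdot\ddot z=\beta(\beta-1)-a$. Differentiating the identities $\xi(r)\cdot z'(r)=\beta r^{\beta-1}$ and $|\xi(r)|^2=r^{2\alpha-2}|\xi_1|^2$, we get
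$$
\dot\xi\cdot\dot z=a,\qquad b\defeq\dot\xi\cdot\xi_1=-(1-\alpha)|\xi_1|^2<0 .
$$
For $\epsilon$ close to $0$ define
$$
F_\epsilon\defeq\dot z-(A,0,0)+\epsilon\ddot z,\qquad\ell_\epsilon\defeq\frac{F_\epsilon\cdot\dot z}{b},\qquad\nu_\epsilon\defeq\frac{F_\epsilon}{\ell_\epsilon}-\frac ba\,\dot\xi .
$$
We have $F_0\cdot\xi_1=\beta/2$ and $F_0\cdot\dot z=\alpha(1-\alpha)(A_0^2-A^2)$, where $A_0>0$ is given by $\alpha(1-\alpha)A_0^2=\alpha^2+\|\alpha y-y'\|^2$. As $A\searrow A_0$, the number $b$ has a finite nonzero limit and $\ell_0$ tends to $0$ from above. Hence we can fix $A>A_0$ such that
$$
\ell_0>0\qquad\text{and}\qquad\nu_0\cdot\xi_1=\frac\beta{2\ell_0}-\frac{b^2}a>0 .
$$
For $|\epsilon|$ small, $\eta_\epsilon\defeq\nu_\epsilon/\sqrt{\nu_\epsilon\cdot\xi_1}$ is then a smooth function of $\epsilon$ with values in $\RR^2\times H^7(\RR)$, and
\begin{equation}\label{jet}
\eta_\epsilon\cdot\dot z=0,\qquad H_\epsilon\xi_1=\frac{F_\epsilon}{\ell_\epsilon},\qquad\text{where }H_\epsilon\defeq\frac1a\,\dot\xi\otimes\dot\xi+\eta_\epsilon\otimes\eta_\epsilon .
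\end{equation}
From now on $|\epsilon|$ is small, and constants and neighbourhoods do not depend on $\epsilon$.

\textsc{Step 2: a convex function with Hessian $H_\epsilon$}. Let $\psi(s)\defeq\delta(\sqrt{\delta^2+s^2}-\delta)$, with $\delta>0$. This function is convex and $\delta$-Lipschitz, with $0\le\psi(s)\le s^2/2$ and $\psi''(0)=1$. For $p\in\mathcal K$ and $t>0$, define
\begin{gather*}
\Gamma(1,p)\defeq1+\xi_1\cdot(p-z_1)+\psi\big(\eta_\epsilon\cdot(p-z_1)\big),\\
\Gamma(t,p)\defeq t^\beta\,\Gamma\big(1,t^{-\alpha}U_t^{-1}p\big),\qquad\phi(p)\defeq\sup_{t>0}\Gamma(t,p).
\end{gather*}
The function $\Psi(r)\defeq\psi(\eta_\epsilon\cdot(z(r)-z_1))$ is bounded by $C\delta(1+r^\alpha)$ and, by \eqref{jet}, it is bounded by $C(r-1)^4$ near $r=1$, with $C$ independent of $\delta$. We fix $\delta$ so small that $\Psi\le\omega/2$ and $\delta|\eta_\epsilon|\le\beta/(2A)$. Then $\phi$ is convex, lower semicontinuous and nondecreasing in the first variable, and $\phi(r^\alpha U_rp)=r^\beta\phi(p)$. By \eqref{pairing},
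\begin{equation}\label{tmp7}
\Gamma(t,z_1)=1-t^\beta\big(\omega(1/t)-\Psi(1/t)\big).
\end{equation}

The function $\Gamma$ is $C^4$ in $(\epsilon,t,p)$, because $U_t$ enters only through $U_t\xi_1$ and $U_t\eta_\epsilon$. By \eqref{tmp7}, $\partial_t\Gamma=0$ and $\partial_t^2\Gamma=-a$ at $(1,z_1)$. Hence there is an open interval $I\ni1$ such that $\partial_t^2\Gamma(t,p)<0$ for $t\in I$ and $p$ near $z_1$. For $t\notin I$ we have $\omega(1/t)\ge2c(1+t^{-\alpha})$ with $c>0$, so that
$$
\Gamma(t,p)\le1-c\,(t^\beta+t^{\alpha-1})+Ct^{\alpha-1}|p-z_1| .
$$
As $t^\beta+t^{\alpha-1}\ge1$, these values of $t$ do not contribute to the supremum when $p$ is near $z_1$. By the implicit function theorem, for such $p$ the supremum is attained at a single $t$, which is a $C^3$ function of $(\epsilon,p)$. Therefore $\phi$ is $C^3$ near $z_1$, with bounds independent of $\epsilon$. Since $\nabla_p\Gamma(t,z_1)=\xi(t)+O((t-1)^2)$, we find
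$$
\nabla\phi(z_1)=\xi_1,\qquad D^2\phi(z_1)=D_p^2\Gamma-\frac{\partial_t\nabla_p\Gamma\otimes\partial_t\nabla_p\Gamma}{\partial_t^2\Gamma}=H_\epsilon .
$$
By \eqref{jet}, the gradient of $|\nabla\phi|^2$ at $z_1$ is $2F_\epsilon/\ell_\epsilon$.

\textsc{Step 3: minimality}. Take $n$ large and $\epsilon\defeq1/(n-1)$. On $\XX\defeq\RR^n\times\RR\times L^2(\RR)$ define
$$
f(q_1,q_2,q_3)\defeq\sqrt{(n-1)\ell_\epsilon}\;\phi(|q_1|,q_2,q_3),\qquad u(x)\defeq|x|^\alpha\Big(A\frac x{|x|},\,1,\,y(\,\cdot-\log|x|)\Big).
$$
The function $f$ is convex because $\phi$ is convex and nondecreasing in the first variable. Let $|x|=1$ and $w\in\XX$, and set $\tilde w\defeq(w_1\cdot x,w_2,w_3)\in\mathcal K$. In polar coordinates we compute $\Delta u(x)\cdot w=(n-1)F_\epsilon\cdot\tilde w$. Moreover, for $|w|$ smaller than a constant independent of $n$,
$$
|\partial f|^2(u(x)+w)=(n-1)\,\ell_\epsilon\,|\nabla\phi|^2\big(z_1+\tilde w+O(|w|^2)\big).
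$$
By Step 2, for these $w$ and with $C$ independent of $n$,
\begin{equation}\label{support}
|\partial f|^2(u(x)+w)\ge|\partial f|^2(u(x))+2\Delta u(x)\cdot w-Cn\frac{|w|^2}{|x|^2}.
\end{equation}
If we increase $C$, still independently of $n$, the right hand side is negative for all the other $w$. So \eqref{support} holds for every $w$. It also holds for every $x\ne0$, because $u(rx)=r^\alpha U_ru(x)$ and $|\partial f|(r^\alpha U_rq)=r^{\alpha-1}|\partial f|(q)$. The same identities give the formulas in the statement, and show that $|\nabla u|$, $g_u$ and $|x||\Delta u|$ belong to $L^2_\loc(\RR^n)$.

Let now $w\in W^{1,2}(\RR^n,\XX)$ have compact support. Since the origin has zero capacity, we can integrate by parts, and \eqref{support} and Hardy's inequality give
$$
\int(e_{u+w}-e_u)\ge\int|\nabla w|^2-Cn\int\frac{|w|^2}{|x|^2}\ge\Big(\frac{(n-2)^2}4-Cn\Big)\int\frac{|w|^2}{|x|^2}.
$$
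This is nonnegative for $n$ large.
\end{proof}

The second example shows that $\alpha=1$ is not allowed in Theorem \ref{main2}. By Fubini's theorem, adding dummy variables extends it to every $n\ge2$.

\begin{example}\label{ex2}
There are a convex Lipschitz function $f:\RR^3\to\RR$ and a local minimizer of $\Theta^f$ in $B_1\subseteq\RR^2$ which is not Lipschitz near $0$.
\end{example}
\begin{proof}
\textsc{Step 1: construction}. Let $s_0$ be large. For $t\in(0,1]$ set
$$
s\defeq s_0-\log t,\qquad\psi(t)\defeq\frac1s,\qquad\varphi(t)\defeq\frac{t\psi'(t)}2=\frac1{2s^2},\qquad\omega\defeq\psi+\varphi\le\frac12 .
$$
Let $M$ solve $(tM)'=\sqrt{(1-\omega)(M^2+\varphi)}$ with $M(1)=1$. As long as $M\ge1$,
$$
\frac{d}{ds}\log M=1-\sqrt{(1-\omega)(1+\varphi/M^2)}=\frac1{2s}+O(s^{-2})>0 .
$$
Hence $M\ge1$ on $(0,1]$ and $s/(2s_0)\le M^2\le2s/s_0$. Define $\rho(t)\defeq tM(t)$, and define $y$ by $y(0)=0$ and $y'=\sqrt{\omega(M^2+\varphi)}\le1/2$. The relation $Y(\rho(t))=y(t)$ defines $Y$ on $[0,1]$, with $Y'(\rho(t))^2=\omega/(1-\omega)$. Thus $Y$ is convex and increasing, and we extend it to $[0,+\infty)$ with constant derivative $Y'(1)$. For $(z,q)\in\RR^2\times\RR$, set
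$$
f(z,q)\defeq\max\{q,\,2Y(|z|)-q\},\qquad u(x)\defeq\big(M(|x|)\,x,\;y(|x|)\big).
$$
As $M$ is unbounded, $u$ is not Lipschitz near $0$. Outside $\Sigma\defeq\{q=Y(|z|)\}$ we have $|\partial f|\ge1$. On $\Sigma$, minimizing the norm over the subdifferential gives $|\partial f|^2=Y'^2/(1+Y'^2)$, which is $\omega(t)$ where $|z|=\rho(t)$.

\textsc{Step 2: minimality}. Let $v=(z,q)\in W^{1,2}(B_1,\RR^3)$ be equal to $u$ near $\partial B_1$. Set $t\defeq\rho^{-1}(\min\{|z|,1\})$ and $\zeta\defeq tz/|z|$. Then $\zeta$ is a Lipschitz function of $z$, and $\zeta(x)=x$ near $\partial B_1$. With all coefficients evaluated at $t$, let
$$
\mathcal L\defeq M^2|\nabla\zeta|^2+\varphi|\nabla t|^2+\omega,\qquad\mathcal N\defeq(2M^2-2-\psi)\det\nabla\zeta+\dive\big((2+\psi)\zeta\big)-2 .
$$
Almost everywhere on $\{z=0\}$ we have $\nabla\zeta=0$, and we understand $\mathcal N=-2$. The integral of $\mathcal N$ does not depend on $v$. Indeed, $\int_{B_1}\kappa(\zeta)\det\nabla\zeta=\int_{B_1}\kappa$ for $\kappa$ bounded and continuous, and we can truncate $M$ and pass to the limit because $M|\nabla\zeta|\le C|\nabla z|$. For $v=u$ we have $e_u=\mathcal N=2M^2+2\varphi+\psi$. It is then enough to prove that $e_v\ge\mathcal N$ almost everywhere on $\{z\ne0\}$.

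On $\{0<|z|<1\}$ we have $|\nabla z|^2=M^2|\nabla\zeta|^2+(\varphi-y'^2)|\nabla t|^2$. Where $v\in\Sigma$, $\nabla q=y'\nabla t$ almost everywhere, so $e_v=\mathcal L$. Where $v\notin\Sigma$, since $|\nabla t|\le1+|\nabla\zeta-\mathrm{Id}|$,
$$
e_v\ge\mathcal L-\tfrac14|\nabla t|^2+\tfrac12\ge\mathcal L-\tfrac12|\nabla\zeta-\mathrm{Id}|^2 .
$$
On $\{|z|\ge1\}$ we have $t=1$, $\nabla t=0$ and $|\nabla z|\ge|\nabla\zeta|$, so $e_v\ge\mathcal L$. Finally,
\begin{gather*}
M^2|\nabla\zeta|^2\ge2(M^2-1)\det\nabla\zeta+2\dive\zeta-2+|\nabla\zeta-\mathrm{Id}|^2,\\
\varphi|\nabla t|^2+\omega\ge2\varphi\,\frac\zeta t\cdot\nabla t+\psi=\dive(\psi\zeta)-\psi\det\nabla\zeta+\psi\det(\nabla\zeta-\mathrm{Id}).
\end{gather*}
Adding these, we get $\mathcal L\ge\mathcal N+\frac12|\nabla\zeta-\mathrm{Id}|^2$. Hence $e_v\ge\mathcal N$ in all cases.
\end{proof}

\end{document}
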